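# Fair Federated Learning via the Tolerant Veto Core

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhury et al. (2024) showed that federated learning with measurable utilities admits models in the *$\varepsilon$-proportional veto core (PVC)*. This guarantee is fragile: with $n$ agents, changing ranks by less than $1/n$ can send the entire core to the bottom of every agent's ranking. We strengthen their theorem, keeping its assumptions and its veto power, by letting a coalition object with models that cost its members up to $\delta$ in rank. We prove that the resulting *tolerant veto core* contains at least an $\varepsilon-4\delta$ fraction of all models. The loss $4\delta$ is optimal up to a factor of four, whereas PVC-stability alone incurs a loss of order $n\delta$. Consequently, a single model lies in the $\varepsilon$-PVC of every profile whose ranks are within $\varepsilon/11$ of the given ones. Such models are found by minimizing a weighted sum of local losses. We also give a one-round algorithm whose sample size does not depend on $n$.

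## 1. Introduction

In federated learning (FL), agents with different data train one shared model, which may serve some of them much better than others. Chaudhury et al. (2024) proposed to protect agents through the proportional veto core of Moulin (1981). A model is *$\varepsilon$-PVC-stable* if no coalition $T$ of the $n$ agents unanimously prefers a $1-|T|/n+\varepsilon$ fraction of all models to it. Their main theorem states that such a model exists whenever utilities are measurable. Chooi et al. (2026) added that these models have measure at least $\varepsilon$, and that one can be found from $\tilde O(1/\varepsilon^2)$ samples.

However, a model counts toward an objection only if every member of the coalition prefers it. A large coalition can therefore lose its whole objection through many tiny disagreements. This matters in FL, where utilities are estimated from finite data. The *rank* of a model for an agent is the fraction of models that she likes no better. An error of $\delta$ in each agent's ranks can increase $\varepsilon$ by order $n\delta$, so errors of order $1/n$ already erase the guarantee (Example 1).

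**Our approach.** We make objections easier to raise. A coalition may propose any set of models that lowers no member's rank by more than $\delta$. It succeeds if each member finds, within this set, a $1-|T|/n+\varepsilon$ fraction of all models that she strictly prefers. Different members may gain from different models. The models that survive all such objections form the *tolerant veto core (TVC)*.

The sequential vetoes used in earlier existence proofs can end at a model that barely escapes every agent's veto. We instead give each agent a loss that decays exponentially in rank, and weight the losses so that all agents bear the same average share of the total. The relevant errors are then averaged over the members of a coalition rather than summed.

**Our results.** Our main result (Theorem 1) is that, for measurable utilities and any number of agents, the $(\varepsilon,\delta)$-TVC has measure at least $\varepsilon-4\delta$. When ties have measure zero, the constant $4$ improves to $e-1$. In general it cannot be reduced below $1$ (Theorem 2). The case $\delta=0$ already implies the existence and size bounds above. The case $\delta>0$ gives models that remain $\varepsilon$-PVC-stable under all rank errors smaller than $\varepsilon/10$, which is the optimal order (Corollary 1).

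The proof also addresses the question of Chaudhury et al. of whether an objective in the agents' ranks implies PVC guarantees. When ties have measure zero, it suffices to minimize
$$\sum_i q_i\,e^{-\mathrm{rank}_i(\theta)/\delta},$$
with weights $q_i$ obtained from a convex program. No instance-independent objective works (Example 3). Finally, our algorithm `Rank-Scale-Fed` finds a $(4\delta+\varepsilon,\delta)$-stable model from $\tilde O(1/\varepsilon^2)$ sampled models and agents (Theorem 3).

### 1.1. Related work

The closest results are those of Chaudhury et al. (2024) and Chooi et al. (2026). Ianovski & Kondratev (2021) compute the finite PVC, Alamdari et al. (2024) apply it to policies, and Aziz et al. (2026) extend it to committees. Halpern et al. (2025) prove an optimal veto guarantee for approval ballots using a weighted scoring rule. Our theorem extends that guarantee to arbitrary preferences with ties. Micha & Kizilkaya (2026) study imperfect agreement in committees and rankings. They charge a coalition for every distinct candidate that disrupts its agreement. In our setting the union of such candidates can have measure of order $n\delta$, yet we lose only $4\delta$.

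Several ingredients of our proof come from earlier work. Certifying a winner by a fractional matching between agents and alternatives is due to Gkatzelis et al. (2020), and was connected to the PVC by Kizilkaya & Kempe (2023) and Peters (2023). Our weights come from matrix scaling (Sinkhorn, 1964), with the convergence analysis of Altschuler et al. (2017). Exponential aggregation of losses appears in tilted risk minimization (Li et al., 2021).

## 2. Theoretical Guarantees

An FL instance consists of agents $[n]$, a set of models $P$ with a probability measure $\mu$, and measurable utilities $u_i:P\to\mathbb R$. The setting of Chaudhury et al. is the case of normalized Lebesgue measure. Write
$$r_i(\theta)=\mu\{\theta':u_i(\theta')\le u_i(\theta)\},\qquad U_i(\theta)=\{\theta':u_i(\theta')>u_i(\theta)\}$$
for the rank of $\theta$ and the set of strictly better models. An instance is *non-degenerate* if every level set of every $u_i$ has measure zero. We use two elementary facts, proved in Appendix A.

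- **(R1)** We have $\mu\{r_i\le s\}\le s$ for all $s\ge0$, with equality if $s$ is the infimum of a non-empty set of values of $r_i$. In a non-degenerate instance, $r_i$ is uniform on $[0,1]$.
- **(R2)** We have $\mu\big(U_i(\theta)\cap\{r_i\le r_i(\theta)+t\}\big)\le t$ for all $\theta$ and $t\ge0$.

A model $\theta$ is *$\varepsilon$-PVC-stable* if every non-empty $T\subseteq[n]$ satisfies
$$\mu\Big(\bigcap_{i\in T}U_i(\theta)\Big)<1-\frac{|T|}{n}+\varepsilon.\tag{1}$$

### 2.1. Fragility of the Proportional Veto Core

Small errors can invalidate every PVC-stable model at once.

**Example 1.** Split $P=[0,1]$ into consecutive intervals $R_1,\dots,R_n,C$ of length $1/(n+1)$. Agent $i$ puts $R_i$ at the bottom, $C$ next, and the other intervals above. Within an interval, everyone prefers larger $\theta$.

For $\varepsilon\le1/(n(n+1))$, the coalition $\{i\}$ rules out $R_i$, so the $\varepsilon$-PVC lies in $C$. The model $\theta=1$ belongs to it for every $\varepsilon>0$. Now let each agent $i$ swap $R_i$ and $C$. No rank moves by more than $1/(n+1)$, but all agents now prefer the same $n/(n+1)$ fraction of models to every model in $C$.

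Ties also need care. Definition 1 of Chaudhury et al. lets a coalition block with Pareto improvements, which need to be strict for only one member. This agrees with (1) in non-degenerate instances. With ties, their theorem is false under that literal definition.

**Example 2.** Let $P=[0,1]$, $u_1(\theta)=\theta$, $u_2(\theta)=1-\theta$, and $u_3\equiv0$. The Pareto improvements for $\{1,3\}$ and $\{2,3\}$ have measures $1-\theta$ and $\theta$. One of these is at least $1/2$, so every model is blocked when $\varepsilon\le1/6$.

Their argument establishes the strict form (1), and Chooi et al. also use strict preferences. This is the statement we strengthen. Appendix B determines the exact veto power available under the literal definition.

### 2.2. Definition of the Tolerant Veto Core

The models that are *$\delta$-acceptable* to a coalition $T$ at $\theta$ are
$$A_T^\delta(\theta)=\{\theta':r_j(\theta')\ge r_j(\theta)-\delta\text{ for all }j\in T\}.$$

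**Definition 1** (Tolerant Veto Core)**.** Let $\varepsilon>0$ and $\delta\ge0$. A non-empty coalition $T$ *blocks* $\theta$ if
$$\mu\big(A_T^\delta(\theta)\cap U_i(\theta)\big)\ge1-\frac{|T|}{n}+\varepsilon\qquad\text{for every }i\in T.$$
An unblocked model is *$(\varepsilon,\delta)$-stable*. These models form the *$(\varepsilon,\delta)$-TVC*.

Increasing $\delta$ can only shrink the TVC.

*Remark 1.* In a non-degenerate instance, $A_T^\delta(\theta)$ exceeds $\bigcap_{i\in T}U_i(\theta)$ by measure at most $|T|\delta$. Thus an $\varepsilon$-PVC-stable model is $(\varepsilon+n\delta,\delta)$-stable. The order $n\delta$ in this implication is tight. In Example 1, take $\theta=1$ and $\delta=2/(n+1)$. All of $P$ is acceptable to $[n]$, and each agent strictly prefers a set of measure $(n-1)\delta/2$.

### 2.3. Properties of TVC-Stable Models

**Stable models are PVC-stable.** For each $i\in T$, the set $\bigcap_{j\in T}U_j(\theta)$ is contained in $A_T^\delta(\theta)\cap U_i(\theta)$. Hence $(\varepsilon,\delta)$-stability implies (1) with the same $\varepsilon$.

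**Stable models withstand estimation errors.** Call a measurable profile $u'$ *$\rho$-close* to $u$ if its ranks satisfy $|r_i'(\theta)-r_i(\theta)|\le\rho$ for all $i$ and $\theta$.

**Proposition 1.** *If $\theta$ is $(\varepsilon,2\rho)$-stable for $u$, then it is $(\varepsilon+2\rho)$-PVC-stable for every profile $u'$ that is $\rho$-close to $u$.*

*Proof.* Fix $T$ and let $B=\bigcap_{j\in T}U_j'(\theta)$. For $\theta'\in B$ and $j\in T$ we have $r_j'(\theta')\ge r_j'(\theta)$, so $B\subseteq A_T^{2\rho}(\theta)$. By stability, some $i\in T$ has
$$\mu(B\cap U_i(\theta))<1-|T|/n+\varepsilon.$$
Every $\theta'\in B\setminus U_i(\theta)$ has $r_i(\theta')\le r_i(\theta)$, and hence $r_i'(\theta')\le r_i'(\theta)+2\rho$. Applying (R2) to $u_i'$ gives $\mu(B\setminus U_i(\theta))\le2\rho$. Adding the two bounds proves the claim. □

**Stable models protect flexible agents.** Suppose utilities take values in $\{0,1\}$, and let $\theta$ be $(\varepsilon,0)$-stable. For $s\in(0,1)$, let $T$ consist of the agents who disapprove $\theta$ but approve at least an $s$ fraction of models. All of $P$ is acceptable to $T$, so $|T|/n<1-s+\varepsilon$.

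For finite $P$, letting $\varepsilon\to0$ gives the optimal guarantee of Halpern et al. (2025, Theorem 2.5), for all $s$ simultaneously. As they observe, breaking ties arbitrarily and applying the PVC does not provide this guarantee.

### 2.4. Existence of TVC-Stable Models

We now state our main result.

**Theorem 1.** *In any FL instance with measurable utilities, and for any $\delta\ge0$ and $\varepsilon\in(4\delta,1]$, the $(\varepsilon,\delta)$-TVC has measure at least $\varepsilon-4\delta$.*

*Moreover, for every $\delta>0$ there are weights $q_i>0$ and losses $\ell_i$, each a non-increasing function of $r_i$, such that $L=\sum_iq_i\ell_i$ has the following property. For every $\eta>0$, every model $\theta$ with $\mu\{L<L(\theta)\}<\eta$ is $(4\delta+\eta,\delta)$-stable.*

*In non-degenerate instances, one may take $\ell_i=e^{-r_i/\delta}$ and replace $4$ by $e-1$ throughout.*

In particular, $L$ need not be minimized exactly. It is enough to reach its best $\eta$ fraction of models.

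The proof uses three lemmas. The first constructs the losses. An agent's loss must decay quickly as models improve, while increasing only moderately when the rank drops by $\delta$.

**Lemma 1.** *Let $\delta>0$. Each agent $i$ has a loss $\ell_i:P\to[e^{-1/\delta},1]$, a non-increasing function of $r_i$, such that for every $\theta$ and every measurable $B\subseteq\{r_i\ge r_i(\theta)-\delta\}$,*
$$\int_B\frac{\ell_i}{\ell_i(\theta)}\,d\mu\le\mu(B\setminus U_i(\theta))+K\delta,\tag{2}$$
*where $K=4$. In non-degenerate instances, $\ell_i=e^{-r_i/\delta}$ satisfies (2) with $K=e-1$.*

*Proof.* Drop the index $i$. Write $U=U(\theta)$ and $Z=\{r(\theta)-\delta\le r<r(\theta)\}$. Let $\ell$ be any positive non-increasing function of $r$. A model in $B\setminus U$ either lies in $Z$ or has the same rank as $\theta$, and $\ell\ge\ell(\theta)$ on $Z$. Therefore
$$\int_B\frac{\ell}{\ell(\theta)}\,d\mu-\mu(B\setminus U)\le
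\underbrace{\int_U\frac{\ell}{\ell(\theta)}\,d\mu}_{I_1}+
\underbrace{\int_Z\Big(\frac{\ell}{\ell(\theta)}-1\Big)d\mu}_{I_2}.$$

In a non-degenerate instance, $r$ is uniform. Taking $\ell=e^{-r/\delta}$ gives
$$I_1\le\int_0^\infty e^{-t/\delta}dt=\delta,\qquad I_2\le\int_0^\delta(e^{t/\delta}-1)\,dt=(e-2)\delta.$$

In general, partition $P$ into blocks as follows. While models remain, let $s_k$ be the infimum of their ranks, and remove the set $P_k$ of remaining models with rank at most $s_k+\delta$. Since $s_{k+1}\ge s_k+\delta$, there are finitely many blocks. Ranks in $P_k$ lie in $[s_k,s_k+\delta]$, and
$$P_1\cup\dots\cup P_k=\{r\le s_k+\delta\}.$$
Put $m_k=\mu(P_k)$, and let $\ell=c_k$ on $P_k$, where
$$c_0=1,\qquad c_k=\frac{c_{k-1}}{1+m_k/\delta}.$$
Then $c_k\ge\exp(-\sum_jm_j/\delta)=e^{-1/\delta}$, and $m_kc_k=\delta(c_{k-1}-c_k)$.

Fix $\theta\in P_k$. The set $U$ meets no earlier block, and $\mu(U\cap P_k)\le\delta$ by (R2). Telescoping gives $\sum_{j>k}m_jc_j\le\delta c_k$. Hence $I_1\le2\delta$.

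The integrand of $I_2$ vanishes on $P_k$, so we may assume that $Z\setminus P_k$ contains a model $\theta'$. All models in $Z\setminus P_k$ lie in earlier blocks. Thus $k\ge2$ and $r(\theta)>s_{k-1}+\delta$, which gives
$$Z\setminus P_k\subseteq\{s_{k-1}<r\le s_{k-1}+\delta\}\subseteq P_{k-1}.$$
By (R1), the middle set has measure at most $\delta$. Furthermore, $s_k\le r(\theta)\le r(\theta')+\delta$, so
$$P_k\subseteq\{r(\theta')<r\le r(\theta')+2\delta\}.$$
By (R1) again, $m_k\le2\delta$. On $Z\setminus P_k$ the integrand equals $c_{k-1}/c_k-1=m_k/\delta\le2$. Hence $I_2\le2\delta$. □

Next we choose the weights. For positive weights $q$ and $L=\sum_iq_i\ell_i$, define
$$a_i(\theta)=\frac{q_i\ell_i(\theta)}{L(\theta)},\qquad
\nu_i=\int a_i\,d\mu,\qquad
\tau(q)=\frac12\sum_i\Big|\nu_i-\frac1n\Big|.$$
Here $a_i(\theta)$ is agent $i$'s share of the loss at $\theta$, and $\tau(q)$ measures the imbalance of the average shares. Note that $\sum_ia_i(\theta)=\sum_i\nu_i=1$. The next lemma is standard matrix scaling, and we include its proof for completeness.

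**Lemma 2.** *For losses with values in $[e^{-1/\delta},1]$, there are positive weights with $\tau(q)=0$. Starting from $q=(1,\dots,1)$, the simultaneous update $q_i\leftarrow q_i/(n\nu_i)$ reaches $\tau(q)\le\gamma$ within $1/(2\delta\gamma^2)$ updates, for any $\gamma>0$.*

*Proof.* Write $q_i=e^{x_i}$ and $\bar x=\frac1n\sum_ix_i$. Consider the smooth convex function
$$\Psi(x)=\int\log\Big(\sum_ie^{x_i}\ell_i\Big)d\mu-\bar x.$$
It is unchanged when a constant is added to all coordinates, and $\Psi(x)\ge\max_ix_i-\bar x-1/\delta$. It is therefore coercive on the hyperplane $\bar x=0$ and has a global minimizer. There, $\partial_i\Psi=\nu_i-1/n$ vanishes for all $i$.

One update changes $\Psi$ by
$$\int\log\Big(\sum_i\frac{a_i}{n\nu_i}\Big)d\mu+\frac1n\sum_i\log(n\nu_i).$$
The first term is at most $\log1=0$ by Jensen's inequality. The second is $-\mathrm{KL}(\mathrm{uniform}\,\|\,\nu)$, which is at most $-2\tau(q)^2$ by Pinsker's inequality. Finally, $\Psi(0)\le\log n$, while $\Psi\ge\log n-1/\delta$ everywhere by the AM–GM inequality. So at most $1/(2\delta\gamma^2)$ updates can start with $\tau(q)>\gamma$. □

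The last lemma turns balanced shares into a guarantee for every coalition.

**Lemma 3.** *Suppose the losses satisfy (2). For all positive weights $q$, all $\theta\in P$, and all non-empty $T\subseteq[n]$,*
$$\min_{i\in T}\mu\big(A_T^\delta(\theta)\cap U_i(\theta)\big)\le1-\frac{|T|}{n}+K\delta+\tau(q)+\mu\{L<L(\theta)\}.$$

*Proof.* Let $B=A_T^\delta(\theta)\cap\{L\ge L(\theta)\}$. For $\theta'\in B$,
$$a_i(\theta')\le\frac{q_i\ell_i(\theta')}{L(\theta)}=a_i(\theta)\,\frac{\ell_i(\theta')}{\ell_i(\theta)}.$$
Outside $B$, the shares of the members of $T$ sum to at most one. Hence
$$\begin{aligned}
\frac{|T|}{n}-\tau(q)\le\sum_{i\in T}\nu_i
&\le1-\mu(B)+\sum_{i\in T}a_i(\theta)\int_B\frac{\ell_i}{\ell_i(\theta)}\,d\mu\\
&\le1-\mu(B)+\max_{i\in T}\mu(B\setminus U_i(\theta))+K\delta\\
&=1-\min_{i\in T}\mu(B\cap U_i(\theta))+K\delta.
\end{aligned}$$
The second line uses (2) and $\sum_{i\in T}a_i(\theta)\le1$. This is why the error $K\delta$ is paid only once, whatever the size of $T$. Replacing $B$ by $A_T^\delta(\theta)$ increases the minimum by at most $\mu\{L<L(\theta)\}$. □

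*Proof of Theorem 1.* Let $\delta>0$. Take the losses from Lemma 1, and weights with $\tau(q)=0$ from Lemma 2. By Lemma 3, every model in
$$G_\eta=\big\{\theta:\mu\{L<L(\theta)\}<\eta\big\}$$
is $(K\delta+\eta,\delta)$-stable. The set $G_\eta$ consists of the models whose rank under the utility $-L$ exceeds $1-\eta$. Thus (R1) gives $\mu(G_\eta)\ge\eta$ for $\eta\le1$. Taking $\eta=\varepsilon-K\delta$ proves the size bound.

The $(\varepsilon,0)$-TVC contains the $(\varepsilon,\delta)$-TVC for every $\delta>0$. Letting $\delta\to0$ shows that its measure is at least $\varepsilon$. □

Applying the theorem with parameters $(\varepsilon-2\rho,2\rho)$ and then Proposition 1 yields the following.

**Corollary 1.** *Let $0\le10\rho<\varepsilon\le1$. In every instance there is a set of measure at least $\varepsilon-10\rho$ whose models are $\varepsilon$-PVC-stable for all $\rho$-close profiles simultaneously.*

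### 2.5. Tightness of the Guarantees

A loss linear in $\delta$ is unavoidable.

**Theorem 2.** *Let $n\ge2$ be a power of two and $h=1/(2n-1)$. There is an instance whose $(\varepsilon,h)$-TVC is empty for every $\varepsilon\le(1-1/n)h$. There is also a non-degenerate instance whose $(\varepsilon,2h)$-TVC is empty for the same $\varepsilon$.*

*Proof.* Identify the agents with the leaves of a complete binary tree. Partition $[0,1]$ into intervals $R_v$ of length $h$, one for each node $v$. Each agent ranks the intervals along her leaf-to-root path from worst to best, and puts all other intervals above these. She is indifferent within each interval.

Let $\theta\in R_v$, where $v$ has height $k$, and let $T$ be the $2^k$ leaves below $v$. Then
$$|T|/n=(2^{k+1}-2^k/n)\,h.$$
All members of $T$ strictly prefer the intervals outside the subtree of $v$. These have total measure $1-(2^{k+1}-1)h$. For $k=0$, this equals $1-|T|/n+(1-1/n)h$, so $T$ blocks $\theta$.

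For $k\ge1$, the intervals of both children of $v$ are $h$-acceptable to $T$. Each member also strictly prefers the child that is off her own path. She therefore prefers acceptable models of measure at least
$$1-(2^{k+1}-2)h=1-|T|/n+(2-2^k/n)h\ge1-|T|/n+h,$$
and $T$ again blocks $\theta$.

For the second claim, break all ties in favor of larger $\theta$. For a member of $T$, models in $R_v$ have rank at most $(k+1)h$, and models in the children's intervals have rank at least $(k-1)h$. The same objections work with tolerance $2h$. □

Thus the best constant in Theorem 1 lies in $[1,4]$, and in $[1/2,e-1]$ for non-degenerate instances.

Corollary 1 is also tight up to its constant. Let $P=[0,1]$, let $u_i(\theta)=\theta$ for all $i$, and let $\varepsilon\le\rho<1$. A model $\theta\le1-\rho$ violates (1) for $T=[n]$. Any other model violates (1) in the $\rho$-close profile that lowers its utility to $1-\rho$.

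Finally, the objective must depend on the instance.

**Example 3.** Take four agents and five regions $X,Y_3,Y_4,C,C'$ of measure $1/5$, with utilities constant on each region. Agents 1 and 2 rank $X$ last and $C$ second to last. Agent $i\in\{3,4\}$ ranks $Y_i$ last and $C'$ second to last. Each agent ties her remaining regions at the top.

For $\varepsilon\le1/20$, single agents rule out $X$, $Y_3$ and $Y_4$, and the coalition $\{1,2\}$ rules out $C$. Suppose that, for some fixed function $F$, all maximizers of $F(r_1,\dots,r_4)$ are $\varepsilon$-PVC-stable in every instance. Comparing $C'$ with $C$ gives
$$F(1,1,\tfrac25,\tfrac25)>F(\tfrac25,\tfrac25,1,1).$$
Exchanging the two pairs of agents gives the opposite inequality, so no such $F$ exists.

## 3. `Rank-Scale-Fed`: A TVC-Stable Algorithm

Following Chooi et al. (2026), we sample both models and agents. We then apply the construction of Section 2.4 to the sample, treating repeated draws as distinct copies.

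**Algorithm 1** `Rank-Scale-Fed`

*Input:* tolerance $\delta\ge0$, accuracy $\varepsilon\in(0,1)$, failure probability $\beta\in(0,1)$.

1. Set $\gamma=\varepsilon/13$ and $\delta'=\delta+2\gamma$. Let $m\ge2$ be the least integer with $4m^2e^{-m\gamma^2}\le\beta$.
2. The server independently draws $m$ models from $\mu$ and $m$ agents uniformly from $[n]$. It sends the models to these agents.
3. Each sampled agent ranks the models under the empirical measure $\hat\mu$. She returns her losses from Lemma 1 with tolerance $\delta'$.
4. The server applies the updates of Lemma 2 until $\tau(q)\le\gamma$.
5. The server outputs a sampled model minimizing $L=\sum_iq_i\ell_i$.

**Theorem 3.** *With probability at least $1-\beta$, the output is $(4\delta+\varepsilon,\delta)$-stable in the original instance. The algorithm samples $m=O(\varepsilon^{-2}\log(2/(\varepsilon\beta)))$ models and agents. It uses one round of communication and $O(m^2/\varepsilon^3)$ arithmetic operations at the server.*

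*Proof.* Step 1 gives the bound on $m$ and also ensures $m\ge1/\gamma$. By Lemma 2 there are at most $1/(4\gamma^3)$ updates, each costing $O(m^2)$ operations.

Call a model *bad* if it is not $(4\delta+\varepsilon,\delta)$-stable. For a bad model $\theta$, let $T(\theta)$ be its first blocking coalition in some fixed order, and put $S_i(\theta)=A^\delta_{T(\theta)}(\theta)\cap U_i(\theta)$. Consider three events.

- (a) Every sampled agent's empirical ranks are within $\gamma$ of her true ranks.
- (b) For every bad sampled $\theta$, at least a $|T(\theta)|/n-\gamma$ fraction of the sampled agents lie in $T(\theta)$.
- (c) For every bad sampled $\theta$ and every sampled $i\in T(\theta)$, we have $\hat\mu(S_i(\theta))\ge\mu(S_i(\theta))-2\gamma$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function from $m$ independent draws differs from the true one by more than $\gamma$ in supremum norm with probability at most $2e^{-2m\gamma^2}$. Thus (a) fails with probability at most $2me^{-2m\gamma^2}$. Conditioning on the models, Hoeffding's inequality shows that (b) fails with probability at most $me^{-2m\gamma^2}$.

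For (c), condition on the agents and on one sampled model, and apply Hoeffding's inequality to the other $m-1$ models. Omitting one model costs at most $1/m\le\gamma$ in empirical measure. Hence (c) fails with probability at most $m^2e^{-2(m-1)\gamma^2}$. The three failure probabilities sum to at most $4m^2e^{-m\gamma^2}\le\beta$.

Suppose all three events hold and the output $\theta$ is bad. Let $\hat T$ be the sampled copies of agents in $T(\theta)$. Blocking requires $|T(\theta)|/n\ge\varepsilon>\gamma$, so $\hat T$ is non-empty by (b). By (a), every sampled model in $A^\delta_{T(\theta)}(\theta)$ is $\delta'$-acceptable to $\hat T$ in the sampled instance. By (b) and (c), each member of $\hat T$ strictly prefers such models of empirical measure at least
$$1-\frac{|T(\theta)|}{n}+4\delta+\varepsilon-2\gamma\ge1-\frac{|\hat T|}{m}+4\delta+10\gamma.$$
However, $\theta$ minimizes $L$ on the sample. Lemma 3 therefore bounds this measure, for some member, by
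$$1-\frac{|\hat T|}{m}+4\delta'+\gamma=1-\frac{|\hat T|}{m}+4\delta+9\gamma,$$
a contradiction. □

Chooi et al. show that $\Omega(1/\varepsilon^2)$ sampled models are necessary even for the ordinary $\varepsilon$-PVC. For $\delta=O(\varepsilon)$, our number of sampled models is thus optimal up to the logarithmic factor. Our agents do communicate more: each returns $m$ numbers, whereas in their algorithm each names one model.

## 4. Discussion

Proportional veto power survives a tolerance that is independent of the number of agents. The exact constant in Theorem 1 remains open, with or without ties.

Our results are theoretical, and we have not evaluated the algorithm experimentally. `Rank-Scale-Fed` returns a sampled model, while Theorem 1 certifies any model with a sufficiently low value of $L$, however it was trained. A natural next step is to optimize this objective by gradient methods, using smooth estimates of the ranks.

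## Impact Statement

This work aims to make fairness guarantees in FL less sensitive to estimation error. Like all guarantees based on ranks, ours are only as meaningful as the reference distribution over models.

## A. Background on Ranks and Measurability

Let $F$ be the distribution function of a measurable utility $u$. The rank $r=F\circ u$ is measurable. By Tonelli's theorem, so is $\theta\mapsto\mu(A_T^\delta(\theta)\cap U_i(\theta))$. Hence the TVC is a measurable set.

*Proof of (R1).* The set $\{x:F(x)\le s\}$ is either empty or an increasing union of intervals $(-\infty,x_k]$ with $F(x_k)\le s$. Thus $\mu\{r\le s\}\le s$. If $s=r(\theta)$, then $\{r\le s\}$ contains $\{u\le u(\theta)\}$, which has measure $s$. Equality extends to infima of such values by continuity of measure from above. If level sets are null, then $F$ is continuous and $F\circ u$ is uniform. □

*Proof of (R2).* The set in question is disjoint from $\{u\le u(\theta)\}$, which has measure $r(\theta)$. Both sets lie in $\{r\le r(\theta)+t\}$, whose measure is at most $r(\theta)+t$. □

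## B. Blocking by Pareto Improvements

Let $D_T(\theta)$ be the set of models that all members of $T$ weakly prefer to $\theta$ and some member strictly prefers. Under this form of blocking, the largest veto power that can be granted to all coalitions of size $t$ is $1/\binom nt$, rather than $t/n$.

**Proposition 2.** *For every instance and every $\varepsilon\in(0,1]$, some model $\theta$ satisfies*
$$\mu(D_T(\theta))<1-\binom{n}{|T|}^{-1}+\varepsilon\qquad\text{for all non-empty }T.$$
*Conversely, for every $t\in[n]$ there is an instance in which each model $\theta$ has a coalition $T$ of size $t$ with $\mu(D_T(\theta))=1-\binom nt^{-1}$.*

*Proof.* As in serial dictatorship, each permutation $\pi$ of the agents defines a lexicographic preference $\succeq_\pi$, which compares $u_{\pi(1)}$ first, then $u_{\pi(2)}$, and so on. Create a virtual agent with utility $w_\pi(\theta)=\mu\{\theta':\theta'\preceq_\pi\theta\}$.

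For fixed $\theta$, the set $S=\{\theta'\succ_\pi\theta:w_\pi(\theta')=w_\pi(\theta)\}$ is null. Indeed, for each $\theta'\in S$, the models of $S$ weakly below $\theta'$ have measure at most $w_\pi(\theta')-w_\pi(\theta)=0$. Any two models are comparable, so Tonelli's theorem gives $\mu(S)^2=0$.

By Theorem 1, some $\theta$ is $\varepsilon$-PVC-stable for the $n!$ virtual agents. The permutations that list the members of $T$ first form a $\binom n{|T|}^{-1}$ fraction of these agents. Each of them strictly prefers almost every model in $D_T(\theta)$ to $\theta$. Inequality (1) now gives the first claim.

For the converse, split $[0,1]$ into equal intervals $R_S$, indexed by the sets $S\subseteq[n]$ of size $t$. On $R_S$, let $u_i=0$ for $i\in S$ and $u_i=1$ otherwise. If $\theta\in R_T$, then $D_T(\theta)=P\setminus R_T$. □
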